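\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{fact}{Fact}
\newtheorem{theorem}[fact]{Theorem}
\newtheorem{corollary}[fact]{Corollary}
\newtheorem{defin}{Definition}
\newtheorem*{claim}{Claim}

\newcommand{\dia}{\langle a\rangle}
\newcommand{\rd}{\mathsf{rd}}
\newcommand{\wri}{\mathsf{wr}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}

\title{Unavoidable Patterns of Names in Tableau Proofs\\ for Modal Mu-calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tableau system of Jungteerapanich and Stirling annotates formulas with
sequences of names. We show that for every arrangement of names that obeys two
invariants of the rules, there is a valid formula all of whose proofs contain
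that arrangement. This remains true for graph-shaped proofs with weakening, an
unlimited supply of names, and cuts that introduce no new fixpoint formulas.
Bounding the number of names, or the number of formulas in a reset, therefore
destroys completeness even when there is only one greatest fixpoint. Formulas of
length $\ell$ can need $\Omega(\ell^2)$ names in one sequent, which matches
Stirling's supply. The same construction gives valid implications of length
$\ell$ whose Craig interpolants all have alternation depth $\Omega(\ell^2)$.
\end{abstract}

\section{Introduction}

A proof with loops has to say why its loops are harmless. The tableau system for
modal mu-calculus of Jungteerapanich \cite{Ju09} and Stirling \cite{St13} does
this with names. Each formula carries a sequence of names, each sequent lists its
names by age, and a rule called Reset records progress. Stirling ends his paper
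by noting the reliance on this extra notation. How much of it is needed? Someone
proving a particular formula could discard formulas and names along the way, and
might always get by with few names, short sequences or simple resets.

We show that no such economy is possible. The rules maintain two invariants, and
we call an arrangement of names that obeys them a \emph{pattern}. For every
pattern we construct a valid formula that cannot be proved without it. The result
holds for a much more generous notion of proof than Stirling's, although cuts on
new fixpoint formulas are excluded. One family of patterns can be forced by very
short formulas. It shows that Stirling's allowance of $|\gamma|$ names for each
greatest fixpoint of $\gamma$ is optimal up to a constant factor, for all the
fixpoints at once. It also gives a quadratic lower bound on the alternation depth
of interpolants, which does not refer to any proof system.

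Section~\ref{secmodal} fixes notation. Section~\ref{secproof} recalls the system
with names, reviews related work and defines the proofs to which our bounds
apply. Patterns are shown to be unavoidable in Section~\ref{secpatterns}, and the
quadratic bounds are in Section~\ref{secsquare}.

\section{Modal Mu-calculus}
\label{secmodal}

We use a single action $a$ and formulas in positive form, with the usual
semantics over transition systems.
\[
\phi ::= P \mid \neg P \mid {\tt tt} \mid {\tt ff} \mid Z \mid \phi\wedge\phi \mid
\phi\vee\phi \mid [a]\phi \mid \dia\phi \mid \mu Z.\phi \mid \nu Z.\phi
\]
For closed $\phi$, the positive form of its negation is $\overline{\phi}$. The
length $|\phi|$ counts each proposition and variable as one symbol. A formula is
\emph{normal} if its bound variables are distinct. It is \emph{guarded} if a
modality separates each occurrence of a variable from its binder. The
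\emph{closure} of a closed formula is the least set that contains it and is
closed under taking Boolean and modal components and under unfolding fixpoints.

In a normal formula, \emph{dependence} is the least transitive relation such that
$Y$ depends on $X$ whenever $X$ is free in the subformula binding $Y$. The
\emph{alternation depth} is the greatest length of a sequence of variables, bound
alternately by $\mu$ and $\nu$, each of which depends on the one before.

The \emph{evaluation game} is played on pairs of a state and a formula of the
closure. Verifier chooses at $\vee$ and $\dia$, Refuter chooses at $\wedge$ and
$[a]$, and fixpoints are unfolded. Literals and constants are decided by their
truth, and a player who cannot move loses. Verifier wins an infinite play if the
outermost variable unfolded infinitely often is a $\nu$-variable. We say
\emph{recurring} for ``occurring infinitely often''. For the following see
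\cite{BW18}.

\begin{fact}\label{game}
Let $\phi$ be closed and normal.
\begin{enumerate}
\item From $(s,\phi)$, Verifier has a winning strategy if $s\models\phi$, and
Refuter has one otherwise.
\item If $\phi$ has alternation depth $d$, the formulas of its closure can be
given ranks in $\{0,\dots,d+1\}$ so that Verifier wins an infinite play exactly
when the greatest recurring rank is even.
\end{enumerate}
\end{fact}

\section{Proof Systems}
\label{secproof}

Let $\gamma$ be closed, normal and guarded. Order its variables linearly, with
outer ones before inner ones, and give each $\nu$-variable its own set of names.
A sequent has the form $w\vdash\Gamma$. The \emph{control} $w$ is a sequence of
distinct names, and $\Gamma$ is a finite set of annotated formulas $\phi^u$ with
$u$ a subsequence of $w$. We say that $\phi^u$ \emph{carries} the names in $u$.
The sequence $u\restriction Z$ is $u$ without the names for variables later than
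$Z$.

Figure~\ref{rules} shows the rules of \cite{St13}, with goals above subgoals. In
a subgoal, $w'$ is $w$ without the names that are no longer carried.

\begin{figure}[ht]
\[ w\vdash\Gamma,P^u,\neg P^v \qquad\qquad w\vdash\Gamma,{\tt tt}^u \]
\[
\frac{w\vdash\Gamma,(\phi\vee\psi)^u}{w\vdash\Gamma,\phi^u,\psi^u}\qquad
\frac{w\vdash\Gamma,(\phi\wedge\psi)^u}{w\vdash\Gamma,\phi^u\qquad w\vdash\Gamma,\psi^u}\qquad
\frac{w\vdash\Gamma,\dia\Sigma,[a]\psi^u}{w'\vdash\Sigma,\psi^u}
\]
\[
\frac{w\vdash\Gamma,\mu Z.\phi(Z)^u}{w'\vdash\Gamma,\phi(\mu Z.\phi)^{u\restriction Z}}\qquad
\frac{w\vdash\Gamma,\nu Z.\phi(Z)^u}{w'z\vdash\Gamma,\phi(\nu Z.\phi)^{(u\restriction Z)z}}
\ \ z\text{ a name for $Z$ not in }w
\]
\[
\text{Thin}\ \frac{w\vdash\Gamma,\phi^u,\phi^v}{w'\vdash\Gamma,\phi^u}\ u\sqsubset_w v
\qquad
\text{Reset}_z\ \frac{w\vdash\Gamma,\phi_1^{uzz_1u_1},\dots,\phi_q^{uzz_qu_q}}
{w'\vdash\Gamma,\phi_1^{uz},\dots,\phi_q^{uz}}
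\]
\caption{Stirling's axioms and rules}
\label{rules}
\end{figure}

In Reset$_z$ the names $z,z_1,\dots,z_q$ are for the same variable and $z$ does
not occur in $\Gamma$. We call $q$ the \emph{arity} of the reset. Of the order
$\sqsubset_w$ we need only that it compares any two different annotations in a
sequent. Thin and Reset take precedence over the other rules. Each $\nu$-variable
has $|\gamma|$ names, and the $\nu$ rule takes the first one available.

Call a name \emph{good} on a path if it is in every control of the path and is
reset somewhere on it. A \emph{proof tree} for $\gamma$ has root $\vdash\gamma$,
and its branches stop at an axiom or at the first repeated sequent. In the second
case some name must be good on the path from the earlier occurrence, the
\emph{companion}, to the leaf. Stirling's theorem is that $\gamma$ is valid if and
only if it has a proof tree \cite{St13}.

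The method has since been adapted to the hybrid and two-way calculi
\cite{En20,KV25} and to abstract cyclic proofs \cite{LW23}, and used to construct
interpolants \cite{ALM21,KV25}. Simpler annotations have also been sought. For
alternation-free formulas one bit per formula is enough \cite{MV21}. For the whole
logic Afshari and Leigh proposed the system $\mathsf{Clo}$, where the name that
justifies a loop sits on a single formula when the loop closes \cite{AL17}.
Kloibhofer showed that $\mathsf{Clo}$ is incomplete \cite{Kl23}. His is the
closest result to ours that we know. It rules out one simplification, and we
borrow its idea that an opponent decides, after a name has been placed, which
formula will have descendants.

Annotated sequents are a form of Safra tree, and Safra-like determinisation is
known to be optimal in its number of states \cite{CZ09,SV14}. Those bounds concern
automata that must distinguish good paths from bad ones. A proof has only to
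certify one graph, of its own choosing, in which every path is good. Lower bounds
for certificates are known in size-change termination, where they concern the
size of ranking expressions \cite{BL09}. The register programs used below are
size-change graphs without fan-in, extended with priorities.

We do not want our bounds to depend on the search strategy built into proof
trees, so we relax the rules. A \emph{$\gamma$-formula} is built with $\wedge$,
$\vee$, $[a]$ and $\dia$ from literals, constants, the fixpoint formulas in the
closure of $\gamma$, and the negations of these. The negations use fresh copies
of the variables, placed at the end of the ordering.

\begin{defin}
The \emph{liberal rules} act on sequents of $\gamma$-formulas. They are those of
Figure~\ref{rules} with the following changes.
\begin{enumerate}
\item The supply of names is unlimited, any available name may be taken, and no
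rule has precedence. Boolean and fixpoint rules may retain their principal
formula.
\item Any formula may be deleted from a sequent, and any name from an annotation.
\item Reset$_z$ applies whenever $z$ is in the control and every annotation
containing $z$ has a later name for the same variable. It deletes everything after
$z$ in these annotations.
\item For each $\gamma$-formula $\phi$ there are axioms
$w\vdash\Gamma,\phi^u,\overline{\phi}^{\,v}$, and a cut from $w\vdash\Gamma$ to the
subgoals $w\vdash\Gamma,\phi$ and $w\vdash\Gamma,\overline{\phi}$. The cut formulas
carry no names.
\end{enumerate}
A \emph{liberal proof} of $\gamma$ is a finite directed graph labelled with
sequents, with a root labelled $\vdash\gamma$. Each node is an axiom or has as its
successors the subgoals of a liberal rule. Every nonempty closed walk must have a
good name.
\end{defin}

\begin{fact}\label{embed}
\begin{enumerate}
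\item If $z$ is in every control of a walk whose first and last controls are equal,
then the prefix of the control ending in $z$ is constant on the walk.
\item A proof tree becomes a liberal proof when repeating leaves are identified
with their companions.
\end{enumerate}
\end{fact}

\begin{proof}
Names are only added at the end of a control. So the prefix ending in $z$ can only
shrink, and (1) follows.

For (2), choose a good name for each companion-to-leaf path, and assign to the
path the constant prefix given by (1). A closed walk leaves each subtree as often
as it enters it. Its edges are therefore exactly those of the companion-to-leaf
paths of the leaves it visits. Let $p$ be a shortest prefix assigned to one of these
paths. If $p$ is a prefix of a control on another of them, then it is a prefix of
the sequence assigned to that path, and so of all its controls. By connectedness
$p$ is a prefix of every control on the walk, and its last name is good.
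\end{proof}

Each annotated formula of a subgoal, other than a cut formula, has a \emph{parent}
in the goal, from which the rule produced or copied it. A \emph{trace} along a walk
picks an annotated formula at each node, each a parent of the next. A walk
\emph{keeps} a name if the name is in all its controls.

\begin{fact}\label{trace}
In a liberal proof the following hold.
\begin{enumerate}
\item Suppose a finite walk keeps the name $y$ for $Z$. Every formula that carries
$y$ at its last node is the end of a trace that carries $y$ along the whole walk.
Such a trace unfolds no variable earlier than $Z$, and it unfolds $Z$ between any
two applications of Reset$_y$.
\item Every nonempty closed walk contains a modal rule.
\end{enumerate}
\end{fact}

\begin{proof}
(1) The walk never introduces $y$, so a formula carrying $y$ has a parent carrying
$y$. Unfolding a variable earlier than $Z$ would delete $y$. Just after Reset$_y$
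the annotation on the trace ends in $y$. Just before the next Reset$_y$ it has a
later name for $Z$, which only an unfolding of $Z$ can add.

(2) Otherwise, by repeating the walk and applying (1) to a good name, we get traces
with arbitrarily many unfoldings and no modal step. But unfolding a guarded formula
lowers the number of symbols outside the scope of modalities, and no other
non-modal step raises it.
\end{proof}

\section{Patterns of Names}
\label{secpatterns}

\begin{defin}
A \emph{pattern} over $k$ variables consists of a sequence $z_1\dots z_m$ of
distinct names, $m\geq1$, a \emph{type} $t_i\in\{1,\dots,k\}$ for each $z_i$, and
nonempty subsequences $u_1,\dots,u_n$ that together use every name, such that
\begin{enumerate}
\item[(P1)] types do not decrease along any $u_g$, and
\item[(P2)] if $z_i$ occurs in $u_f$ and $u_g$, then $u_f$ and $u_g$ agree up to $z_i$.
\end{enumerate}
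We write $S_i=\{g\mid z_i\text{ occurs in }u_g\}$.
\end{defin}

\begin{defin}
Let $\gamma$ have the $\nu$-variables $Z_1,\dots,Z_k$, in that order. A sequent
\emph{contains} the pattern if there are distinct formulas $\phi_1,\dots,\phi_n$
and a subsequence $y_1\dots y_m$ of its control such that $y_i$ is a name for
$Z_{t_i}$, and some copy of $\phi_g$ in the sequent carries $y_i$ if and only if
$g\in S_i$.
\end{defin}

The rules of Figure~\ref{rules} preserve (P1) and (P2), and so does the deletion of
names or formulas. Thus patterns are the only arrangements that can be found in the
annotations of a proof tree. We show that each of them is needed.

Fix a pattern. Let $L_i$ be the set of $g$ such that $z_i$ is the last name of type
$t_i$ in $u_g$. If $L_i$ is empty, add to the pattern the common prefix ending in
$z_i$ as a new sequence. A sequent that contains the enlarged pattern contains the
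original one. So we may assume that each $L_i$ has an element, and we fix one, $e_i$.
By (P1),
\begin{equation}\label{own}
\text{if } 1\le l<j \text{ and } e_l\in S_j \text{ then } t_l<t_j .
\end{equation}

\subsection*{A formula with registers}

Our formula describes a machine with \emph{registers} $0,1,\dots,n$. An instruction
gives each register a \emph{source}, from which its new content comes, and a
\emph{priority}. By default a register is its own source and has priority $2k+1$.
The instructions, with their exceptions to this default, are as follows.
\[
\begin{array}{lll}
\rd(g) & 1\le g\le n & \text{register $0$ has source $g$}\\
\up(p) & 1\le p\le 2k+1 & \text{register $0$ has priority $p$}\\
\wri(g) & 1\le g\le n & \text{register $g$ has source $0$}\\
\wri({\geq}g) & 1\le g\le n+1 & \text{registers $g,\dots,n$ have source $0$}
\end{array}
\]
A \emph{thread} through a word $I_1I_2\dots$ of instructions is a sequence of
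registers $h_0,h_1,\dots$ in which $h_{j-1}$ is the source of $h_j$ under $I_j$. Its
$j$th step has the priority of $h_j$ under $I_j$. For a finite nonempty word
$\sigma$, each register $h$ ends exactly one thread. The first register and least
priority of that thread are the source and priority of $h$ \emph{under $\sigma$}. So
we can also speak of threads through a sequence of words, with one step for each word.

Number the instructions $1,\dots,N$ in the order listed, and let
\[
\ok \;=\; Q_1\wedge\neg Q_{N+1}\wedge\bigwedge_{j=1}^{N}(\neg Q_{j+1}\vee Q_j).
\]
A state satisfying $\ok$ \emph{has} instruction $j$ if it satisfies
$Q_j\wedge\neg Q_{j+1}$. It has exactly one instruction, and we identify an
instruction with its test. The formula $Q_j\wedge\neg Q_{j'+1}$ tests for the
interval from $j$ to $j'$. So there are propositional formulas of constant length,
$W$ saying that the instruction is a write, and $W_g$ saying that it is a write
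giving $g$ the source $0$. Define
\begin{align*}
\theta &= \mu V_1.\,\nu V_2.\,\mu V_3\cdots\nu V_{2k}.\,\mu V_{2k+1}.\,\beta_0,\\
\beta_0 &= \bigvee_{p=1}^{2k+1}\bigl(\up(p)\wedge\dia V_p\bigr)\ \vee\
\bigl(W\wedge\dia V_{2k+1}\bigr)\ \vee\
\bigvee_{g=1}^{n}\bigl(W_g\wedge\dia\,\mu X_g.\beta_g\bigr),\\
\beta_g &= \bigl(\overline{W_g}\wedge\dia X_g\bigr)\vee\bigl(\rd(g)\wedge\dia V_{2k+1}\bigr)
\qquad(1\le g\le n).
\end{align*}
This formula is closed, normal and guarded, and has length $O(n+k)$. Its
$\nu$-variables are $Z_t=V_{2t}$.

Let $\bV_p$ and $\bX_g$ be the fixpoint formulas of the closure that bind $V_p$ and
$X_g$. We say that $\dia\bV_p$ \emph{stands for} register $0$ with priority $p$, and
$\dia\bX_g$ for register $g$ with priority $2k+1$. From $\bV_p$ one reaches $\beta_0$
by unfolding $V_p,\dots,V_{2k+1}$, and from $\bX_g$ one reaches $\beta_g$ by
unfolding $X_g$. Inspection of the four kinds of instruction shows the following,
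for $0\le g\le n$.
\begin{itemize}
\item[$(*)$] At a state with instruction $I$, the diamonds of $\beta_g$ whose tests
are true stand for exactly the registers with source $g$ under $I$, each with its
priority under $I$.
\end{itemize}

\begin{fact}\label{theta}
Suppose an infinite path of $\ok$ states from $s$ has a thread that starts at
register $0$ and whose least recurring priority is even. Then $s\models\theta$.
Conversely, if all states satisfy $\ok$ and $s\models\theta$, there is such a path.
\end{fact}

\begin{proof}
In the evaluation game Verifier loses if she picks a disjunct with a false test. If
she picks true tests, Refuter loses unless he always picks the diamond. By $(*)$
Verifier is then choosing a path and a thread. She wins exactly when its least
recurring priority is even.
\end{proof}

\subsection*{The program of a pattern}

For $1\le h\le n$ let $\pi_i(h)$ be the greatest $l\le i$ with $h\in S_l$, or $0$ if
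there is none. Put $t_0=0$.

\begin{defin}
Let $1\le i\le m$ and $f,g\in S_i$. An \emph{$(i,f,g)$-event} is a word that begins
with a read and acts as follows on each register $h\geq1$, where $l=\pi_i(h)$.
\begin{enumerate}
\item If $l=i$, then $h$ has priority $2t_i$. Its source is $f$ if $h=g$, and $h$
otherwise.
\item If $l<i$, then $h$ has priority $2t_l+1$. If also $l>0$, its source is $e_l$.
\end{enumerate}
The \emph{level} of the event is $i$.
\end{defin}

Since an event begins with a read, no register has source $0$ under it. Events
exist. For $l=0,\dots,i-1$ in turn, with $e_0=1$, do $\rd(e_l)\,\up(2t_l+1)$ followed
by $\wri(h)$ for each $h$ with $\pi_i(h)=l$. Next do $\rd(h)\,\up(2t_i)\,\wri(h)$ for
each $h\in S_i$. Finish with $\rd(f)\,\wri(g)$. As $\pi_i(e_l)\geq l$, register $e_l$
has not been overwritten when stage $l$ reads it. We fix one event for each triple.

For example, take $k=1$, $u_1=z_1$ and $u_2=z_1z_2$. An event of level $1$ sends both
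registers through $Z_1$ and may overwrite either by the other. A name that survives
all such events must be on both registers. The event of level $2$ sends only register
$2$ through $Z_1$. If it is repeated, the first name cannot go on being reset, so a
second name is needed on register $2$ alone. The next two facts generalise this.

\begin{fact}\label{step}
Let $h\geq1$ have source $h'$ and priority $p$ under an event of level $j\geq i$.
\begin{enumerate}
\item If $h\in S_i$, then $h'\in S_i$ and $p\geq2t_i$, with equality if $j=i$.
\item If $h'\in S_i$ and $p\geq2t_i$, then $h\in S_i$.
\item If $1\le l<i$ and $h\in L_l$, then $h'\in L_l$ and $p>2t_l$.
\end{enumerate}
\end{fact}

\begin{proof}
Let $c=\pi_j(h)$. Then $p=2t_c$ if $c=j$, and $p=2t_c+1$ otherwise. If $c>0$ then
$h,h'\in S_c$, so $u_h$ and $u_{h'}$ agree up to $z_c$.

(1) Here $c\geq i$. So $z_i$ occurs in $u_{h'}$, and $t_c\geq t_i$ by (P1). If $j=i$
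then $c=j$.

(2) As $p\geq2$ we have $c>0$. If $c<i$, then $h'=e_c$, and (\ref{own}) gives
$p=2t_c+1<2t_i$. So $c\geq i$, and $z_i$ occurs in $u_h$.

(3) Here $c\geq l$. If $c=l$, then $h'=e_l$ and $p=2t_l+1$. If $c>l$, then $t_c>t_l$
because $h\in L_l$. So $p>2t_l$, and $u_h$ and $u_{h'}$ have the same names of type
$t_l$.
\end{proof}

\begin{fact}\label{locate}
Let $\tau\geq1$ and consider a finite thread, through events of level at least $i$,
that ends in a nonzero register. Suppose all its priorities are at least $2\tau$,
some step has priority $2\tau$, and some later step is an event of level $i$. Then
$\tau=t_i$ and the thread ends in $S_i$.
\end{fact}

\begin{proof}
Let the later step lead from $h'$ to $h$, and let $l=\pi_i(h)$. Suppose $l<i$. The
step has priority $2t_l+1$, so $t_l\geq\tau$. Hence $l>0$ and $h'=e_l\in L_l$. By
Fact~\ref{step}(3) all earlier priorities exceed $2t_l\geq 2\tau$, a contradiction.
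So $h\in S_i$. By Fact~\ref{step}(1) the step has priority $2t_i$ and no earlier step
has a smaller one, whence $\tau=t_i$. By Fact~\ref{step}(2) the thread stays in $S_i$.
\end{proof}

Call the instruction $\up(2k)$ a \emph{pause}. A \emph{block} is a pause or one of
the fixed events. A new proposition $B$ marks the beginnings of blocks. For words put
$\widehat{\varepsilon}=B$ and $\widehat{I\sigma}=I\wedge[a]\widehat{\sigma}$. Let
$\chi$ be any fixpoint-free formula equivalent to
\[
\ok\wedge\Bigl(\neg B\vee\bigvee_{\sigma\text{ a block}}\widehat{\sigma}\Bigr).
\]
The \emph{formula of the pattern} is
\[
\gamma\;=\;\overline{\ok\wedge\wri({\geq}1)}\ \vee\
[a]\bigl(\neg B\vee\mu Y.(\overline{\chi}\vee[a]Y)\bigr)\ \vee\ \theta .
\]

\begin{fact}\label{valid}
\begin{enumerate}
\item Let a word consist of $\wri({\geq}1)$ and then infinitely many blocks,
infinitely many of which are events. If the least recurring level is $i$, the word has
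a thread from register $0$ with least recurring priority $2t_i$.
\item The formula $\gamma$ is valid.
\end{enumerate}
\end{fact}

\begin{proof}
(1) From some point on, all events have level at least $i$. By Fact~\ref{step}(1) and
K\"onig's lemma there is an infinite thread from that point that is in $S_i$ between
blocks. Its least recurring priority is $2t_i$. Extend it backwards by taking sources.
It starts at $0$, which is the source of every register under $\wri({\geq}1)$.

(2) Suppose the first two disjuncts fail at $s_0$. Then there is an infinite path
$s_0s_1\dots$ on which $s_0$ has instruction $\wri({\geq}1)$, $s_1\models B$, and
$\chi$ holds from $s_1$ on. It spells $\wri({\geq}1)$ followed by blocks. If infinitely
many of these are events, use (1). Otherwise there is a thread that eventually stays
in register $0$ with priority $2k$. In both cases $s_0\models\theta$ by
Fact~\ref{theta}.
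\end{proof}

\subsection*{Every proof contains the pattern}

\begin{theorem}\label{main}
For every pattern over $k$ variables there is a valid, closed, normal and guarded
formula $\gamma$ with exactly $k$ $\nu$-variables such that every liberal proof of
$\gamma$, and so every proof tree, has
\begin{enumerate}
\item a modal rule whose goal contains the pattern, and
\item a reset of arity at least $|S_m|-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma$ be the formula of the pattern, and fix a liberal proof of it. We first
show that an opponent can drive the proof through any sequence of events. We then
descend through nested strongly connected components, as in lower bounds for the
index of $\omega$-automata \cite{Wa79}, and find one name in each.

\medskip\noindent\emph{A pretended countermodel.}
Let $r$ bound the nesting of modalities, outside fixpoints, in the formulas of the
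proof. Build a transition system of $\ok$ states as follows. An initial state with
instruction $\wri({\geq}1)$ leads to a \emph{hub}, whose instruction is a pause. For
each event $\sigma$ there is a separate path from the hub back to the hub, whose
inner states spell $r+1$ pauses and then $\sigma$. The proposition $B$ holds at the
hub, at these $r+1$ pauses and at the first state of each event, and nowhere else.
Propositions not in $\gamma$ are false. Every state has a successor and satisfies
$\chi$.

At every state, \emph{deem} each fixpoint formula of the closure of $\gamma$ false
and its negation true. Evaluate the other $\gamma$-formulas from these and the literals
by the usual Boolean and modal clauses. Then $\phi$ and $\overline{\phi}$ get opposite
values, and $\gamma$ is deemed false at the initial state. The unfolding of a fixpoint
formula that is deemed false is also deemed false. For $Y$ this is because $\chi$
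holds and there is a successor. For the other variables, the unfolding is a fixpoint
formula of the closure, or each of its disjuncts has a diamond of such a formula as a
conjunct. Finally, because of the pauses, all successors of the hub agree on every
formula of the proof.

We move through the proof and the system together, from the root and the initial
state, so that all formulas of the current node are deemed false at the current state.
Such a node is never an axiom. At $\wedge$ or a cut we take the first subgoal whose new
formula is deemed false. At the other non-modal rules we take the only subgoal. At a
modal rule with principal formula $[a]\psi$, we take the subgoal and move to a successor
where $\psi$ is deemed false. Away from the hub there is one successor. At the hub
\emph{every} successor will do, since they agree on $\psi$. By Fact~\ref{trace}(2) we
always reach another modal rule.

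A \emph{hub node} is a node with a modal rule at which we can be while at the hub. A
hub node $x$ and an event $\sigma$ determine a walk to the next hub node
$x\cdot\sigma$. We call this walk a \emph{round}, and a finite sequence of consecutive
rounds a \emph{play}. For a name $y$, let $R(y,x)$ be the set of $g\geq1$ such that
some copy of $\dia\bX_g$ carries $y$ at $x$.

\begin{claim}
Let $y$ be good on a closed play from $x$. Then $y$ is a name for some $Z_\tau$, and
the following hold for every play from $x$ to $x'$ that keeps $y$.
\begin{enumerate}
\item[(i)] If $h\in R(y,x')$, then the thread through the events of the play that ends
in $h$ starts in $R(y,x)$. All its priorities are at least $2\tau$. If the play applies
Reset$_y$ twice, one of them equals $2\tau$.
\item[(ii)] If $x'$ lies on a nonempty closed play that keeps $y$, then
$R(y,x')\neq\emptyset$.
\end{enumerate}
\end{claim}

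To prove the claim, put two laps of the closed play in front. By Fact~\ref{trace}(1)
there are traces carrying $y$ along these laps, and each of them unfolds the variable
of $y$. The formula unfolded is a greatest fixpoint that is deemed false, so it is some
$\bV_{2\tau}$. From then on the trace is in the closure of $\theta$. At a conjunction of
a test and a diamond, we take the diamond only if the test is true. So by $(*)$ the
diamonds on the trace at successive modal rules stand for the registers of a thread,
through the instructions of the states visited.

Sources under events are nonzero, and pauses do not affect nonzero registers. Hence,
if after the two laps the trace ends a round with event $\sigma$ at $\dia\bX_h$, it
began the round at $\dia\bX_{h'}$, where $h'$ is the source of $h$ under $\sigma$.
Moreover, the priority of $h$ under $\sigma$ is the least $p$ such that the trace unfolds
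$V_p$ in the round, or $2k+1$ if there is none. Now (i) follows from
Fact~\ref{trace}(1). For (ii), continue from $x'$ for two more rounds that keep $y$, and
take a trace that carries $y$ throughout. It passes the modal rules at $x'$ and at the
next hub node. So at $x'$ it stands for a source under an event, which is a nonzero
register. This proves the claim.

\medskip\noindent\emph{Finding the names.}
Let $C_0$ be the set of hub nodes. For $i=1,\dots,m$ let $C_i$ be a minimal nonempty
subset of $C_{i-1}$ that is closed under $x\mapsto x\cdot\sigma$ for all events $\sigma$
of level at least $i$. By minimality these rounds make $C_i$ strongly connected. So there
is a closed play $\lambda_i$ that consists of these rounds and uses every one of them.
Let $y_i$ be good on $\lambda_i$. We show that
\begin{equation}\label{support}
y_i\text{ is a name for }Z_{t_i},\quad\text{and}\quad R(y_i,x)=S_i\text{ for all }x\in C_i .
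\end{equation}

Let $y_i$ be a name for $Z_\tau$ and let $x\in C_i$. By (ii), $R(y_i,x)$ is nonempty.
Take any of its elements, and apply (i) to three laps of $\lambda_i$ from $x$. The thread
has no priority below $2\tau$. By (i) applied to the last lap, it is in $R(y_i,x)$ after
two laps, so priority $2\tau$ occurs within those two. The third lap contains an event of
level $i$. By Fact~\ref{locate}, $\tau=t_i$ and $R(y_i,x)\subseteq S_i$.

For $f\in S_i$, let the \emph{$f$-sweep} be the sequence of the $(i,f,g)$-events for all
$g\in S_i$. Under it every element of $S_i$ has source $f$. Play the $f$-sweep from $x$,
reaching $x'\in C_i$. Its rounds are on $\lambda_i$, so it keeps $y_i$. We have shown that
$R(y_i,x')$ is a nonempty subset of $S_i$. So (i) gives $f\in R(y_i,x)$, which proves
(\ref{support}).

\medskip\noindent\emph{Their order.}
Let $x\in C_m$ and $i<j$. Both $y_i$ and $y_j$ are in the control of $x$. Suppose $y_j$
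equals or precedes $y_i$. Then $\lambda_i$ keeps $y_j$, by Fact~\ref{embed}(1). Play from
$x$ the $e_i$-sweep of level $i$. By the claim for $y_j$ and (\ref{support}), there is a
thread $h_0,\dots,h_q$ of nonzero registers through the sweep, with $h_0\in S_j$ and all
priorities at least $2t_j$.

Let $l=\pi_i(h_1)$. If $l<i$, the first step has priority $2t_l+1$. This is less than
$2t_j$, either because $l=0$ or by (\ref{own}) with $h_0=e_l$. So $l=i$, and the first
step has priority $2t_i$, giving $t_i\geq t_j$. Also $h_0\in S_i\cap S_j$, so $t_i=t_j$ by
(P1). By Fact~\ref{step}(2) we get $h_q\in S_i$, and hence $h_0=e_i$. This contradicts
(\ref{own}).

So $y_1\dots y_m$ is a subsequence of the control of $x$. By (\ref{support}) the sequent
at $x$ contains the pattern, with $\phi_g=\dia\bX_g$.

\medskip\noindent\emph{The reset.}
The name $y_m$ is reset in some round of $\lambda_m$, whose event is an $(m,f,g)$-event.
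For each $h\in S_m\setminus\{g\}$, take a trace that carries $y_m$ through two laps of
$\lambda_m$ and then this round, and ends at $\dia\bX_h$. It begins the round at
$\dia\bX_h$ too, as $h$ is its own source. Suppose two of these traces met in the goal of
the reset. Switching from one to the other there would give a trace that begins the round
in one register of $S_m\setminus\{g\}$ and ends it in another, which is impossible. So the
reset acts on at least $|S_m|-1$ annotated formulas.
\end{proof}

In a proof tree Thin has precedence, so no formula occurs twice in the goal of a modal
rule. There the pattern appears literally. After deleting the other formulas and names,
and renaming, the sequent is $z_1\dots z_m\vdash\phi_1^{u_1},\dots,\phi_n^{u_n}$.

\begin{corollary}
Proof trees and liberal proofs both become incomplete if all sequents containing some
fixed pattern are forbidden. They become incomplete for formulas with a single
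$\nu$-variable if a fixed bound is placed on any one of the following: the length of
controls, the number of names carried by the copies of one formula, or the arity of resets.
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{main}(1). For the first two bounds take $k=1$ and
$u_g=z_1\dots z_g$ for $g\le m$, with $m$ large. For the third take $k=m=1$ and
$u_1=\dots=u_n=z_1$, with $n$ large.
\end{proof}

\section{Quadratic Lower Bounds}
\label{secsquare}

The formula of a pattern lists its events, and there is at least one event for each name.
For suitable patterns the list can be compressed.

\begin{theorem}\label{grid}
For all $n,k\geq1$ there is a valid, closed, normal and guarded formula of length
$O(n+k)$, with $k$ $\nu$-variables, such that every liberal proof of it has a control with
at least $n$ names for each of these variables.
\end{theorem}

\begin{proof}
Take $m=nk$. For $1\le g\le n$, $1\le t\le k$ and $i=(g-1)k+t$, give $z_i$ type $t$ and put
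it in $u_g$ only. This is a pattern with $S_i=L_i=\{g\}$. Let
\[
\sigma_i\;=\;\rd(g)\ \up(2t)\ \wri(g)\ \up(1)\ \wri({\geq}g+1).
\]
Under $\sigma_i$, a register $1\le h<g$ is its own source with priority $2k+1$, and
$\pi_i(h)=hk$. Register $g$ is its own source with priority $2t$. A register $h>g$ has
priority $1$, and $\pi_i(h)=0$. So $\sigma_i$ is an $(i,g,g)$-event. Since $[a]$
distributes over $\wedge$, the disjunction of the $nk$ formulas $\widehat{\sigma_i}$ is
equivalent to
\[
\bigvee_{t=1}^{k}[a]\up(2t)\ \wedge\ [a]^3\up(1)\ \wedge\ [a]^5B\ \wedge\
\bigvee_{g=1}^{n}\bigl(\rd(g)\wedge[a]^2\wri(g)\wedge[a]^4\wri({\geq}g+1)\bigr),
\]
read as a conjunction of four formulas. So $\chi$, and with it $\gamma$, can be taken of
length $O(n+k)$. Now apply Theorem~\ref{main}, whose proof allowed any choice of events and
of $\chi$.
\end{proof}

Stirling's theorem uses $k|\gamma|$ names in all. Taking $k=n$, the number of names needed
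for valid guarded formulas of length at most $\ell$ is therefore $\Theta(\ell^2)$ in the
worst case, both for proof trees and for liberal proofs.

The events $\sigma_i$ pack $nk$ nested levels into length $O(n+k)$. This has a consequence
for the logic itself. A \emph{Craig interpolant} of a valid implication $\phi\to\psi$ is a
closed formula $\iota$, whose propositions occur in both $\phi$ and $\psi$, such that
$\phi\to\iota$ and $\iota\to\psi$ are valid. Interpolants always exist \cite{DH00}.
D'Agostino and Lenzi showed that the alternation depth of uniform interpolants is not
bounded in terms of the depth of $\phi$ \cite{DL06}. We show that every interpolant may need
depth quadratic in the \emph{length} of the implication. The last step of the proof is
Arnold's diagonal argument \cite{Ar99}.

\begin{theorem}
For every even $n\geq2$ there is a valid implication of length $O(n)$ all of whose Craig
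interpolants have alternation depth at least $n^2-1$.
\end{theorem}

\begin{proof}
Use the pattern and events of Theorem~\ref{grid} with $k=n$. Then $m=n^2$ is even, and $t_i$
has the same parity as $i$. Let $\chi'$ be defined like $\chi$, with length $O(n)$, but with
the events as the only blocks. Take new propositions $A$, $M_0$ and $M_1$, and put $A_0=A$
and $A_1=\neg A$.

For $b\in\{0,1\}$ obtain $\theta_b$ from $\theta$ by two changes. Bind $V_{2t}$ by $\mu$
whenever $t\equiv b\pmod 2$, and replace each $\dia\xi$ by $\dia(M_b\wedge\xi)$. As in
Fact~\ref{theta}, $\theta_b$ asserts that some path continuing through $M_b$ has a thread
from $0$ with least recurring priority $2t$, where $t\not\equiv b$. Put
\begin{align*}
\alpha_b&=\nu U.\ M_b\wedge\chi'\wedge\bigl((A_b\wedge\dia U)\vee(A_{1-b}\wedge[a]U)\bigr),\\
\phi_b&=\wri({\geq}1)\wedge[a]B\wedge\alpha_b\wedge\overline{\theta_b}.
\end{align*}

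The implication $\phi_0\to\overline{\phi_1}$ has length $O(n)$. To see that it is valid,
suppose $s\models\phi_0\wedge\phi_1$. Every state satisfying $\alpha_0\wedge\alpha_1$ has a
successor that does too. So there is an infinite path from $s$ within $M_0\wedge M_1$ that
spells $\wri({\geq}1)$ followed by events. By Fact~\ref{valid}(1) it has a thread from $0$
with even least recurring priority. Then $\theta_0$ or $\theta_1$ holds at $s$, a
contradiction.

Consider games between players $0$ and $1$ on finitely branching graphs with an initial
vertex and no dead ends. Each vertex has a level in $\{1,\dots,m\}$, and player $b$ wins a
play if its least recurring level has parity $b$. The \emph{code} of a game is the following
tree of $\ok$ states. Unravel the game. Replace each vertex of level $i$ by a path of five
states spelling $\sigma_i$, with $B$ true at the first only, and $A$ true on the path exactly
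when player $0$ owns the vertex. Add a root with instruction $\wri({\geq}1)$, where $A$ and
$B$ are false.

Suppose player $b$ has a winning strategy. Make $M_b$ true exactly on the branches of the
code that follow it. Then $\alpha_b$ holds at the root. On such a branch the least recurring
level $i$ has parity $b$. By Fact~\ref{locate}, a thread on it with least recurring priority
$2t$ has $t=t_i\equiv b$. So $\theta_b$ fails at the root and $\phi_b$ holds. An interpolant
$\iota$ mentions neither $M_0$ nor $M_1$. It therefore holds at the root of a code if player
$0$ has a winning strategy, and fails there if player $1$ has one.

Assume that $\iota$, taken normal, has alternation depth at most $m-2$. For a finitely
branching ordered tree $\T$, consider the evaluation game of $\overline{\iota}$ at its root,
with Verifier as player $0$. Continue each finished play in a sink of rank $0$ or $1$,
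according to its winner. By Fact~\ref{game}(2) all ranks $\rho$ are at most $m-1$, and the
levels $m-\rho$ give a game of the kind above with the same winner. Let $F(\T)$ be its code,
with successors ordered using the formula and the order of $\T$.

The first $d$ positions of a play, with their owners and levels, are determined by the nodes
of $\T$ of depth less than $d$. So if two trees agree at depths less than $d$, their images
under $F$ agree at depths less than $d+1$. The iterates of $F$ on any tree thus converge to a
tree with $\T=F(\T)$. If $\iota$ fails at its root, then player $0$ wins the coded game, so
$\iota$ holds there. If $\iota$ holds, then player $1$ wins, so it fails. This is a
contradiction.
\end{proof}

\section{Conclusion}

Every pattern of names that Stirling's rules allow is needed for some valid formula, resets
must have unbounded arity, and his supply of names has the right order of magnitude. None of
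this changes when proofs may be graphs, may discard formulas and names, and may cut on modal
combinations of formulas from the closure.

The argument has two limits. It does not cover cuts on new fixpoint formulas, because such a
formula can see past any number of pauses and so choose the next event. Nor does it directly
cover annotations of a different kind, such as the binary strings of \cite{DKMV23}. We do not
know whether, with unrestricted cut, a fixed total number of names suffices for all valid
formulas with one greatest fixpoint.

\end{document}
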